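\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern,microtype,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{motivation}[theorem]{Motivation}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathrm{P}}
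\newcommand{\Uni}{\mathrm{Uni}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\pa}{\mathsf{Pa}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\title{Crossed Pairs and the Computability of Counterfactual Bounds for Continuous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite-valued variables, sharp bounds on counterfactual queries can be computed in every causal diagram with latent variables. We study when this extends to continuous variables. We consider diagrams in which no two continuous causes share a latent parent, and no continuous cause has both a continuous parent and a child confounded with it. In this class the answer depends on one graphical pattern, which we call a \emph{crossed pair}. Suppose there is none. Then, for histogram data and any nested counterfactual query about binned values, a hierarchy of linear programs converges to the sharp bound with a total-variation penalty for misfit. This bound, and the distance from the data to the model, can be computed to any accuracy. If there is a crossed pair and every node is given a regime indicator, no algorithm approximates either the penalized or the exact bound. The convergence proof uses common versions of conditional kernels in exchangeable arrays. The converse uses $\mathsf{MIP}^*=\mathsf{RE}$.
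\end{abstract}

\tableofcontents

\section{Preliminaries}

We fix the models, queries and bounds to be studied. All spaces are standard Borel. We freely use conditional kernels that depend measurably on parameters, and their representation by uniform random variables; see \cite{chen,forre}.

\begin{definition}[Diagram and model]
A \textbf{diagram} $\Df$ is a finite DAG with observed nodes $\Vc$ and parentless latent nodes, called \textbf{sources}. We write $\pa(v)$ for the observed parents of $v\in\Vc$ and $L(v)$ for its sources, one of which is private to $v$. Distinct nodes with a common source are \textbf{siblings}, written $v\leftrightarrow w$. Each observed node is declared finite or continuous.

Given finite sets $\Xc_v$ of \textbf{states}, a finite node takes values in $\Xc_v$. A continuous node takes values in $\Xc_v\times[0,1]$: its state is a bin, and the second coordinate is its \textbf{position} in that bin. A \textbf{model} $\Mc$ consists of independent variables $U_\ell$, one per source, and measurable maps $f_v$ that compute the value of $v$ from the values of $\pa(v)$ and from $U_{L(v)}$. Its observational law is $\Prb_\Mc$.
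\end{definition}

An acyclic directed mixed graph gives a diagram with one source for each bidirected clique. We write $\Df^I$ for $\Df$ with a \textbf{regime indicator} added at every $v\in\Vc$. This is a finite node $I_v$ without observed parents or siblings whose only child is $v$.

\begin{definition}[Queries]
An \textbf{expression} for $v$ is either a constant $x\in\Xc_v$, or $v(e_w:w\in\pa(v))$ with $e_w$ an expression for $w$. The latter is evaluated by applying $f_v$. A constant $x$ has value $x$ if $v$ is finite and $(x,\omega_v)$ if $v$ is continuous. The \textbf{draws} $\omega_v$ are independent uniform variables, independent of the sources.

A \textbf{query} is a finite list of expressions together with a rational-valued function $q$ of their states. Its value is $\theta(\Mc)=\E q$.
\end{definition}

Thus an intervention on a continuous node places it uniformly in a chosen bin. Queries include interventional probabilities, probabilities of causation and path-specific effects.

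\begin{definition}[Bounds]
An \textbf{instance} consists of state sets, a query, a rational $\lambda>0$, and a rational law $\Prb$ on $\Xc_\Vc$. Let $\tilde\Prb$ be the histogram obtained from $\Prb$ by adding independent uniform positions. The \textbf{misfit} of a model is $d(\Mc)=\TV(\Prb_\Mc,\tilde\Prb)$. The \textbf{exact} and \textbf{penalized} sharp bounds are
\[
\bar\theta=\sup\{\theta(\Mc):d(\Mc)=0\},\qquad
V_\lambda=\sup_\Mc\,\big[\theta(\Mc)-\lambda\,d(\Mc)\big].
\]
\end{definition}

\begin{remark}[Role of the penalty]\label{rem:penalty}
Always $\bar\theta\le V_\lambda$. Put $\bar\theta_\delta=\sup\{\theta(\Mc):d(\Mc)\le\delta\}$. Then
\[
\bar\theta_\delta-\lambda\delta\le V_\lambda\le\max\{\bar\theta_\delta,\ \max q-\lambda\delta\}.
\]
As $\lambda\to\infty$, therefore, $V_\lambda$ decreases to $\lim_{\delta\downarrow0}\bar\theta_\delta$, the best bound that is stable under vanishing errors in the data. For $q=0$, the number $-V_1$ is the distance from $\tilde\Prb$ to the set of observational laws. Also, $V_\lambda$ is $\lambda$-Lipschitz in $\tilde\Prb$, so replacing a density by a fine histogram has a controlled cost.
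\end{remark}

\begin{notation}[Overlap]
The \textbf{overlap} of two finite measures is the total mass of their minimum. For probability measures it equals $1-\TV$. It does not decrease when both measures are pushed forward by the same map.
\end{notation}

\section{Motivating questions and examples}

Chen \cite{chen} shows that the causal calculus does not pass from discrete to continuous variables without further care. When a query is not identified, the discrete theory also offers a complete method: the sharp bounds solve a finite polynomial program \cite{duarte,zhang}.

\begin{motivation}\label{mot}
For which diagrams with continuous nodes can the sharp bounds be computed, without smoothness assumptions on the mechanisms?
\end{motivation}

One might hope to discard the positions, since the histogram makes them independent of everything else. This gives invalid bounds.

\begin{example}[Positions cannot be discarded]
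Take $A\to M\to Y$ with $A,Y$ binary and $M$ continuous with a single bin. Let all three be independent and uniform. If the position is discarded, $M$ is constant and $Y(M(0))=Y(M(1))$. But let $U,U'$ be independent uniform variables and put
\[
M=(U+A/2)\bmod1,\qquad Y=\mathbf 1\{(M+U')\bmod1<1/2\}.
\]
This model fits the data, and $Y(M(0))\ne Y(M(1))$ always.
\end{example}

A position can thus carry a message of unbounded length to the children of a node. The data require only that these messages look like independent noise.

\section{The crossing criterion}

\subsection{Main result}

A \textbf{carrier} is a continuous node with at least one child.

\begin{condition}\label{cond}
\begin{enumerate}
\item No two carriers are siblings.
\item A carrier that has a carrier parent is not a sibling of any of its children.
\end{enumerate}
\end{condition}

\begin{definition}[Routes and crossed pairs]
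A \textbf{route} from a carrier $M$ to a node $v$ is a directed path $M\to\cdots\to v$ of positive length such that all nodes before $v$ are carriers and $v$ is not a sibling of $M$.

For distinct carriers, write $M\rightsquigarrow N$ if there is a route from $M$ to some $v$ that does not visit $N$ before $v$, and
\[
v=N,\qquad\text{or}\qquad v\leftrightarrow N,\qquad\text{or}\qquad N\to v.
\]
The pair is \textbf{crossed} if $M\rightsquigarrow N$ and $N\rightsquigarrow M$.
\end{definition}

Crossed pairs can be found in polynomial time by graph search. Adding indicators affects neither Condition~\ref{cond} nor the crossed pairs.

\begin{theorem}[Crossing criterion]\label{thm:main}
Let $\Df$ satisfy Condition~\ref{cond}.
\begin{enumerate}
\item Suppose $\Df$ has no crossed pair. For every instance on $\Df$, the values of the linear programs in Definition~\ref{def:lp} decrease to $V_\lambda$. There is an algorithm that computes $V_\lambda$ to any requested accuracy.
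\item Suppose $\Df$ has a crossed pair. There is an algorithm that turns a Turing machine into an instance on $\Df^I$, fitted exactly by some model, such that $\bar\theta\ge0.63$ if the machine halts and $V_\lambda\le0.55$ otherwise.
\end{enumerate}
Consequently, the penalized sharp bounds on $\Df^I$ are computable if and only if $\Df$ has no crossed pair.
\end{theorem}

Part (1) is proved in Section~\ref{sec:pos} and part (2) in Section~\ref{sec:neg}. With $q=0$, part (1) shows that every histogram at positive distance from the model is refuted by one of the linear programs.

\begin{example}\label{ex:list}
The following diagrams satisfy Condition~\ref{cond}.
\begin{enumerate}
\item A diagram with one carrier has no crossed pair, whatever its confounding. An example is the instrumental variable model with finite instrument and continuous treatment and outcome.
\item A diagram without confounding has a crossed pair exactly when some node has two continuous parents.
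\item In the front-door diagram $M\to N\to Y$, $M\leftrightarrow Y$, with $M$ and $N$ continuous, the pair $M,N$ is crossed.
\item Take carriers $M_i$ and edges $M_i\to Y_i\leftrightarrow M_{i+1}$, with $i$ modulo $n$. There is a crossed pair for $n=2$, and none for $n\ge3$. Longer cycles of $\rightsquigarrow$ are therefore harmless.
\end{enumerate}
\end{example}

\subsection{Relation to other approaches}

The finite theory goes back to Balke and Pearl \cite{balke}. Evans \cite[Section~5]{evans23} notes that its semialgebraic description is not available for continuous variables. Numerical methods for continuous instrumental variable models \cite{kilbertus} optimize over restricted families of mechanisms. For general graphs, Tan, Blanchet and Syrgkanis \cite{tan} prove consistency of neural bounds under a given Lipschitz constant. Theorem~\ref{thm:main} concerns all measurable mechanisms.

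Our linear programs are a form of the inflation technique \cite{wsf}, which Navascu\'es and Wolfe \cite{nw} proved complete for finite variables. We add a constraint that compares positions with independent draws. The analysis uses the Aldous--Hoover theory of exchangeable arrays \cite{kallenberg,austin} and the box inequality of Gowers \cite{gowers}. The one-time pad in Lemma~\ref{lem:schemes} is the device of Evans \cite{evans21}. The same phenomenon underlies the non-testability of instruments for continuous treatments \cite{gunsilius}.

\section{Diagrams without a crossed pair}\label{sec:pos}

Fix such a diagram, satisfying Condition~\ref{cond}, and an instance. We first recast models as message-passing \emph{schemes} and relax these to linear programs. We then show that the limit of the programs is approached by finite schemes.

\subsection{Schemes}

We count the draws $\omega_M$ of the carriers among the sources and put $L^+(M)=L(M)\cup\{\omega_M\}$. These sets are pairwise disjoint.

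A node $v$ has at most one carrier parent that is not its sibling, since two would be crossed. Call it $p(v)$ if it exists. Arguments that refer to a missing $p(v)$ are omitted throughout. Let $\mathrm{In}(v)$ be the set of the other carrier parents of $v$. By Condition~\ref{cond}, this set is empty for carriers, and its members have only finite parents.

A \textbf{term} is a pair $t=(v,J)$ with $J\subseteq\mathrm{In}(v)$. It describes $v$ when exactly the members $J$ of $\mathrm{In}(v)$ are set to constants. Put $p(t)=p(v)$ and
\[
S(t)=L(v)\cup\{\omega_M:M\in J\}\cup\bigcup_{M\in\mathrm{In}(v)\setminus J}L(M).
\]
A \textbf{context} of $t$ lists states for the parents of $v$ and for the parents of each $M\in\mathrm{In}(v)\setminus J$. A \textbf{response} of $t$ is a map from contexts to $\Xc_v$.

Let $B(M)$ be the union of the $S(t)$ over all terms with $M\in\{p(t),p(p(t)),\dots\}$. These are the sources that the message of $M$ meets downstream. Note that $L(M)\cup B(M)\subseteq B(p(M))$. A set of sources \textbf{belongs to} $M$ if it lies in $L^+(M)\cup B(M)$ and meets both parts.

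\begin{lemma}\label{lem:graph}
If $M'\in\{M,p(M),p(p(M)),\dots\}$, then $B(M)\cap L^+(M')=\emptyset$. A set of sources belongs to at most one carrier.
\end{lemma}

\begin{proof}
We claim that every directed path whose edges have the form $p(w)\to w$ is a route. A shortest counterexample has length at least two, say $M\to N\to\cdots\to v$ with $v\leftrightarrow M$. Its first edge and its remainder are routes. They witness $M\rightsquigarrow N$ and $N\rightsquigarrow M$, a contradiction.

Suppose $B(M)$ meets $L^+(N)$. Then such a path leads from $M$ to $N$ or to a sibling of $N$. Hence $N\ne M$ and, after cutting the path at $N$ if necessary, $M\rightsquigarrow N$. Since $B(M)\subseteq B(M')$, the first assertion follows. If a set belongs to two distinct carriers $M,N$, then $B(M)$ meets $L^+(N)$ and $B(N)$ meets $L^+(M)$, so they are crossed.
\end{proof}

The position of a carrier $M$ in an expression is described by a \textbf{name} $\nu$ in a finite set $\Nc_M$. A name is either $\star$, for the draw, or a pair $(a,\nu')$ with $a\in\Xc_{\pa(M)}$ and $\nu'\in\Nc_{p(M)}$. Its own sources $O(\nu)$ and its support $\Lambda(\nu)$ are
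\[
O(\star)=\Lambda(\star)=\{\omega_M\},\qquad
O(a,\nu')=L(M),\qquad \Lambda(a,\nu')=L(M)\cup\Lambda(\nu').
\]
By Lemma~\ref{lem:graph}, $\Lambda(\nu)\cap B(M)=\emptyset$.

\begin{definition}[Scheme]
A \textbf{scheme} consists of independent source variables, a message space for each carrier, and measurable maps that define messages and responses by
\[
M_\star=g_{M,\star}(U_{\omega_M}),\qquad
M_{(a,\nu')}=g_{M,a}\big(p(M)_{\nu'},U_{L(M)}\big),\qquad
R_{t,\nu}=h_t\big(p(t)_\nu,U_{S(t)}\big).
\]
It is \textbf{finite} if all its spaces are finite and all source probabilities are rational.
\end{definition}

The vector $R=(R_{t,\nu})$ determines the state of every expression recursively. It therefore determines $q$ and the observational states $X$. In turn, $X$ determines the observational name $\nu_M(X)$ of each carrier. The \textbf{score} of a scheme is $\E q-\lambda d$, where its misfit is
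\[
d=\TV\Big(\law\big(X,(M_{\nu_M(X)})_M\big),\ \Prb\otimes\bigotimes_M\law(M_\star)\Big).
\]

\begin{lemma}\label{lem:schemes}
Every model gives a scheme with score at least $\theta(\Mc)-\lambda d(\Mc)$. Every finite scheme has score at most $V_\lambda$.
\end{lemma}

\begin{proof}
Given a model, use positions as messages. Obtain $h_{(v,J)}$ by substituting into $f_v$ the draws of $J$ and the mechanisms of $\mathrm{In}(v)\setminus J$. Forgetting the positions of childless nodes does not increase the misfit.

Conversely, take a finite scheme. By adding atoms of arbitrarily small mass to $U_{\omega_M}$, we may assume that $M_\star$ has full support. Fix a large integer $n$. For each carrier $M$ and each $v$ with $M\in\mathrm{In}(v)$, add an independent uniform key in $\mathbb Z_n$ to a source shared by $M$ and $v$. Encode the pairs $(a,u_{L(M)})$ injectively in $\mathbb Z_n$.

Partition $[0,1]$ into intervals labelled $(o,(z_v)_v)$, so that under Lebesgue measure $o$ has the law of $U_{\omega_M}$ and the $z_v\in\mathbb Z_n$ are uniform, all independently. The mechanism of $M$ computes its message $m$ and samples $o$ from $\law(U_{\omega_M}\mid M_\star=m)$. It sets $z_v$ equal to the code of $(a,U_{L(M)})$ plus the key of $v$, and outputs a uniform point of the resulting interval.

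A node with $p(v)=M$ uses $g_{M,\star}(o)$ as the message. A node with $M\in\mathrm{In}(v)$ subtracts its key from $z_v$. If the result is a code, it learns $(a,U_{L(M)})$. Otherwise it puts $M$ in $J$ and uses $o$ as $U_{\omega_M}$. Each node then applies $h_{(v,J)}$. Childless continuous nodes receive independent uniform positions.

This reproduces the law of the queried states, except when a draw accidentally yields a code. That has probability $O(1/n)$. Observationally, the $z_v$ are independent uniform variables. Given $X$ and the messages, the positions therefore have the same conditional law as under $\tilde\Prb$. So the model has the same misfit as the scheme.
\end{proof}

\subsection{A hierarchy of linear programs}

Take independent copies $U_\ell(0),U_\ell(1),\dots$ of every source of a scheme. Evaluating each response on all combinations of copies gives an array
\[
Z=\big(Z_{t,\nu}(i): i\in\mathbb N_0^{S(t)\cup\Lambda(\nu)}\big)_{t,\nu}.
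\]
It is \textbf{exchangeable}: its law is invariant under separate permutations of the indices of each source. The following definitions apply to any exchangeable array of this shape.

The entries with all indices zero form $R$, and hence give $q$ and $X$. For a set $S$ of sources, $c_S$ is the family of entries whose indices outside $S$ are positive.

For $\nu\in\Nc_M$, a \textbf{continuation} of $\nu$ is a pair $(t,\mu)$ with $\mu=(a_j,(\dots(a_1,\nu)))$, $j\ge0$. For $T\subseteq B(M)$, let $d_{\nu,T}$ be the family of entries of continuations of $\nu$ whose indices are zero on $\Lambda(\nu)$, arbitrary on $T$, and positive elsewhere. Its shape depends on $M$ and $T$, but not on $\nu$. We call $\tau_\nu=d_{\nu,\emptyset}$ the \textbf{type} of $\nu$, and write $\tau_M^\star$ for the type of $\star\in\Nc_M$. The \textbf{fit error} is
\begin{equation}\label{eq:fit}
e=\TV\Big(\law\big(X,c_\emptyset,(\tau_{\nu_M(X)})_M\big),\ \Prb\otimes\law\big(c_\emptyset,(\tau^\star_M)_M\big)\Big).
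\end{equation}

\begin{definition}[The linear programs]\label{def:lp}
Let $e_n$ be \eqref{eq:fit} restricted to indices at most $n$. Let $\LP_n$ be the maximum of $\E q-\lambda e_n$ over exchangeable laws of arrays with indices in $\{0,\dots,n\}$.
\end{definition}

Both laws in \eqref{eq:fit} are linear in the law of the array, so this is a finite rational linear program. In an array that comes from a scheme, $\tau_\nu$ is computed from the message $M_\nu$ and the copies with positive index, by a map that does not depend on $\nu$. Hence $e\le d$, and Lemma~\ref{lem:schemes} gives
\begin{equation}\label{eq:upper}
\LP_1\ge\LP_2\ge\cdots\ge\LP_\infty:=\lim_n\LP_n\ge V_\lambda .
\end{equation}
Each $e_n$ is continuous in the law, and $e_n\uparrow e$. A diagonal subsequence of optimizers therefore gives an infinite exchangeable array with $\E q-\lambda e\ge\LP_\infty$.

\subsection{Common versions in exchangeable arrays}

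The next lemma is a relative form of the conditional independence behind the Aldous--Hoover theorem. We include a proof.

\begin{lemma}\label{lem:ci}
Let $T\ne\emptyset$ be finite. Consider countably many finite-valued arrays, each indexed by $\mathbb N_0^D$ for some $D\subseteq T$, that are jointly exchangeable. Call an entry \emph{top} if $D=T$ and all its indices are zero. Let $\Ac^-$ be generated by all entries that are not top. For a subfamily of the arrays, let $\Bc$ be generated by all its entries and $\Bc^-$ by those that are not top. Then $\Bc\ind\Ac^-\mid\Bc^-$.
\end{lemma}

\begin{proof}
Extend the arrays exchangeably to indices in $\mathbb Z$. Let $\Bc^=\supseteq\Bc^-$ be generated by the entries of the extended subfamily that are not top. Suppose $f$ is $\Bc$-measurable and depends on finitely many entries. A bijection $\mathbb Z\to\mathbb N_0$ fixing $0$ and their indices shows that $\E[f\mid\Bc^=]$ and $\E[f\mid\Bc^-]$ have the same $L^2$ norm. They are therefore equal. By density this holds for all $f\in L^2(\Bc)$.

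Now let $f$ be bounded and $\Bc$-measurable with $\E[f\mid\Bc^-]=0$. Let $g=\prod_{\ell\in T}g_\ell$, where $|g_\ell|\le1$ and $g_\ell$ depends only on original entries that do not have index $0$ at $\ell$. Such products span a dense subspace of $L^2(\Ac^-)$, so it suffices to prove $\E fg=0$.

For $\sigma\in\{0,-1,\dots,1-n\}^T$, define $f_\sigma$ and $g_\sigma$ by replacing the index $0$ at $\ell$ by $\sigma_\ell$. The $\ell$th factor of $g_\sigma$ does not depend on $\sigma_\ell$. Applying Cauchy--Schwarz once per coordinate gives the box inequality
\[
\big|\operatorname{avg}_\sigma f_\sigma g_\sigma\big|^{2^{|T|}}
\le\operatorname{avg}_{\sigma^0,\sigma^1}\prod_{b\in\{0,1\}^T}f_{\sigma^b},
\qquad \sigma^b=(\sigma_\ell^{b_\ell})_\ell .
\]
If $\sigma^0$ and $\sigma^1$ differ in every coordinate, the product has mean zero. Indeed, by symmetry we may take $\sigma^0=0$, and then all factors other than $f$ are $\Bc^=$-measurable. The remaining pairs form a fraction $O(1/n)$. Take expectations, use Jensen's inequality, and let $n\to\infty$.
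\end{proof}

\subsection{From arrays to templates}

An exchangeable array need not come from a scheme. It has a separate noise variable for every \emph{set} of sources. We record the structure that we need.

\begin{definition}[Template]\label{def:template}
A \textbf{template} consists of independent uniform variables $\xi_S$, one for each nonempty set $S$ of sources, and the following functions of them.
\begin{enumerate}
\item \textbf{Symbols} $\eta_{\nu,T}$, for $\nu\in\Nc_M$ and $T\subseteq B(M)$. Each is computed from the arguments $(\eta_{\nu',T'},\xi_{T'})_{T'\subseteq O(\nu)\cup T}$, where $\nu'$ is the parent name of $\nu$, if any.
\item \textbf{Flags} $\varphi_\nu\in\{0,1\}$, computed from the arguments with $T'\subseteq O(\nu)$, with $\varphi_\star=1$.
\item Responses $R_{t,\nu}$, computed from $(\eta_{\nu,T},\xi_T)_{T\subseteq S(t)}$.
\end{enumerate}
The maps in (1) and (2) do not depend on $\nu'$, and those in (3) do not depend on $\nu$. The template is \textbf{finite} if the $\xi_S$ and the symbols take finitely many values.
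\end{definition}

Thus $\eta_{\nu,T}$ depends only on the $\xi_S$ with $S\subseteq\Lambda(\nu)\cup T$. For $T\ne\emptyset$ put
\[
\Fc_{\nu,T}=\sigma\big(\xi_S: S\not\supseteq T\text{ or }S\cap O(\nu)=\emptyset\big).
\]
The \textbf{defect} of a template is the maximum, over $\nu$ and $T\ne\emptyset$, of
\[
\E\big[\varphi_\nu\,\TV\big(\law(\eta_{\nu,T}\mid\Fc_{\nu,T}),\Uni\big)\big].
\]
Here $\Uni$ is the uniform law on the alphabet of the symbol, which is $[0,1]$ or a finite set depending only on $M$.

Let $\mu_{\rm on}$ be the law of $(X,(\eta_{\nu_M(X),\emptyset})_M)$, restricted to the event that $\varphi_{\nu_M(X)}=1$ for all $M$. Let $\mu_{\rm ref}$ be the product of $\Prb$ and the laws of $\eta_{\star,\emptyset}$ for the different carriers. The \textbf{score} of the template is
\[
\E q-\lambda\big(1-\operatorname{overlap}(\mu_{\rm on},\mu_{\rm ref})\big).
\]

\begin{proposition}\label{prop:template}
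For every $\varepsilon>0$ there is a finite template with defect at most $\varepsilon$ and score at least $\LP_\infty-\varepsilon$.
\end{proposition}

\begin{proof}
Take an array with $\E q-\lambda e\ge\LP_\infty$. Both $\E q$ and $e$ are averages of the corresponding quantities given $c_\emptyset$. We fix a value of $c_\emptyset$ at which this inequality and all almost-sure statements below hold conditionally. All laws are then conditional on this value.

\medskip\noindent\textbf{Step 1: Independent noise.}
Apply Lemma~\ref{lem:ci} with $T=S$, regarding the indices outside $S$ as labels of separate arrays. Take the subfamily in which those labels are positive. This gives
\[
c_S\ind(c_{S'})_{S'\not\supseteq S}\mid(c_{S'})_{S'\subsetneq S}.
\]
We may therefore generate the $c_S$ in order of size, each from $(c_{S'})_{S'\subsetneq S}$ and an independent uniform variable. Let $\xi_S$ consist of this variable and one spare uniform variable.

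\medskip\noindent\textbf{Step 2: A kernel common to all names.}
Fix $M$ and $\emptyset\ne T\subseteq B(M)$. Let $\boldsymbol\nu$ be an independent uniform element of $\Nc_M$, and adjoin it as an array with $D=\emptyset$. Apply Lemma~\ref{lem:ci} to the subfamily $(c_T,d_{\boldsymbol\nu,T})$. Joint exchangeability holds because $T$ misses every $\Lambda(\nu)$. We obtain one kernel $\kappa_{M,T}$ such that, for every $\nu\in\Nc_M$,
\begin{equation}\label{eq:common}
\law\big(d_{\nu,T}\mid c_T,(c_S)_{S\not\supseteq T}\big)
=\kappa_{M,T}\big(\,\cdot\mid c_T,(d_{\nu,T'})_{T'\subsetneq T}\big).
\end{equation}
This is a transitional conditional independence in the sense of \cite{forre}, with the name as input.

The sets in the conditioning form a family closed under taking subsets. By Step 1, conditioning on their $\xi_S$ gives the same law. Moreover, $d_{\nu,T}$ involves only sets $S\subseteq T\cup\Lambda(\nu)$. Hence \eqref{eq:common} is also the conditional law given
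\[
\Hc_{\nu,T}=\sigma\big(\text{all }\xi_S\text{ except those with }T\subsetneq S\subseteq T\cup\Lambda(\nu)\big).
\]
The same argument applies to a random pair of names. It gives one kernel $\kappa^{(2)}_{M,T}$ for the pairs $(d_{\mu,T},d_{\mu',T})$, common to all $(\mu,\mu')\in\Nc_M\times\Nc_{p(M)}$, with $\Lambda(\mu)\cup\Lambda(\mu')$ in place of $\Lambda(\nu)$.

\medskip\noindent\textbf{Step 3: Symbols.}
Put $\eta_{\nu,\emptyset}=\tau_\nu$. For $T\ne\emptyset$, write $\kappa_{M,T}(\cdot\mid w)$ as the law of $G_{M,T}(w,\eta)$ with $\eta$ uniform on $[0,1]$. With $w$ the argument in \eqref{eq:common}, sample $\eta_{\nu,T}$ from the conditional law of $\eta$ given $G_{M,T}(w,\eta)=d_{\nu,T}$. Use the spare variable in $\xi_{O(\nu)\cup T}$ for this. Then $d_{\nu,T}=G_{M,T}(w,\eta_{\nu,T})$ almost surely, and
\begin{equation}\label{eq:uniform}
\eta_{\nu,T}\text{ is uniform and independent of }\Hc_{\nu,T}.
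\end{equation}

Recursively, $d_{\nu,T}$ is recovered from $(\eta_{\nu,T'},\xi_{T'})_{T'\subseteq T}$ by a map that does not depend on $\nu$. The response $R_{t,\nu}$ is an entry of $d_{\nu,S(t)}$, or of $c_{S(t)}$ if $p(t)$ is missing. Likewise $d_{\nu,T}$ is part of $d_{\nu',O(\nu)\cup T}$, or of $c_{O(\nu)\cup T}$ if there is no parent name. This gives properties (1) and (3) of a template.

\medskip\noindent\textbf{Step 4: Flags.}
If $\nu$ has no parent name, put $\varphi_\nu=1$. Since $\Fc_{\nu,T}\subseteq\Hc_{\nu,T}$ in this case, $\nu$ contributes no defect.

Let $\nu=(a,\nu')$. Call an argument of $\eta_{\nu,T}$ \emph{upper} if its set satisfies $T'\supsetneq T$, and \emph{lower} otherwise. The lower arguments are $\Fc_{\nu,T}$-measurable. For upper sets we have $\Fc_{\nu,T}\subseteq\Hc_{\nu',T'}$. Applying \eqref{eq:uniform} to $\nu'$ in order of size shows that the upper arguments are independent and uniform given $\Fc_{\nu,T}$. Hence $\law(\eta_{\nu,T}\mid\Fc_{\nu,T})$ is a function $\Phi_{M,a,T}$ of the lower arguments, and this function does not depend on $\nu'$.

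Let $y$ collect the arguments with $T'\subseteq O(\nu)$. Given $y$, the other arguments are independent and uniform, again by \eqref{eq:uniform}. Put $\varphi_\nu=1$ if, for every $T\ne\emptyset$, the law $\Phi_{M,a,T}(y,\cdot)$ is uniform for Lebesgue-almost all values of the other lower arguments. This defines a template with defect zero.

\medskip\noindent\textbf{Step 5: The score.}
Fix a carrier $M$ that has a carrier parent. Given $(\tau_\mu,\tau_{\mu'})$, the family $(\xi_T,d_{\mu,T},d_{\mu',T})_{T\subseteq B(M)}$ is generated by drawing the $\xi_T$ independently and applying the kernels $\kappa^{(2)}_{M,T}$ in order of size. Its conditional law thus depends on the values of the two types, but not on the names.

Call a pair of values \emph{good} if, almost surely under this law,
\[
\kappa^{(2)}_{M,T}=\kappa_{M,T}\otimes\kappa_{p(M),T}\qquad\text{for all }T\ne\emptyset .
\]
For $(\mu,\mu')=(\star,\star)$, the only noise left after conditioning is $\xi_{T\cup\{\omega_M\}}$ for the first component and $\xi_{T\cup\{\omega_{p(M)}\}}$ for the second. So $(\tau_M^\star,\tau^\star_{p(M)})$ is almost surely good.

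Now let $\nu=(a,\nu')$, and consider the event that $(\tau_\nu,\tau_{\nu'})$ is good. It is determined by $y$. On it, $\eta_{\nu,T}$ and $\eta_{\nu',T}$ are independent and uniform given $\Hc_{\nu,T}$, because they use different spare variables. All lower arguments other than $\eta_{\nu',T}$ are $\Hc_{\nu,T}$-measurable. Hence $\varphi_\nu=1$ almost surely on this event.

The types $\tau_M^\star$ are functions of the different $\xi_{\{\omega_M\}}$, so $\mu_{\rm ref}$ is the second law in \eqref{eq:fit}. It is concentrated on the set where all pairs are good. On that set, $\mu_{\rm on}$ agrees with the first law in \eqref{eq:fit}. The overlap is therefore $1-e$, and the score is at least $\LP_\infty$.

\medskip\noindent\textbf{Step 6: Rounding.}
Round the uniform variables to equal cells and the types to cells of finite partitions. By martingale convergence, a finite-valued function can be predicted with arbitrarily small error probability from sufficiently fine roundings of its arguments. This can be done simultaneously for the finitely many argument laws given by different names.

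Apply this to the responses, then to the flags and rounded symbols, treating children before parents. Choose the rounding of the $\xi_S$ last. Composing the predictors gives a finite template that agrees with the rounded original outside an event of arbitrarily small probability. Rounding does not decrease the overlap, so the score drops by arbitrarily little.

For the defect, note that a new symbol has the same conditional law given the original $\Fc_{\nu,T}$ as given its rounded version. Where the original flag is $1$, the distance of this law from $\Uni$ is at most the conditional probability of disagreement. So the defect is arbitrarily small too.
\end{proof}

\subsection{From templates to finite schemes}

It remains to produce the variables $\xi_S$ from actual sources. The idea is that upstream sources store tables and downstream sources supply addresses. A message then lists one symbol for each possible address. The absence of crossed pairs ensures that all nodes agree on where each table is stored.

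\begin{proposition}\label{prop:realize}
There is a constant $C$, depending only on the diagram and the instance, with the following property. If a finite template has defect at most $\varepsilon$, where $\varepsilon>0$, then some finite scheme has score at least that of the template minus $C\varepsilon$.
\end{proposition}

\begin{proof}
Let $r$ be a large integer. We call a quantity \emph{small} if it is at most a constant multiple of $\varepsilon$, plus a term that vanishes as $r\to\infty$ for the fixed template.

\medskip\noindent\textbf{Step 1: Tables and addresses.}
A \emph{label} is a pair $(\xi,\iota)$, where $\xi$ is a noise value of the template and $\iota\in\{1,\dots,r\}$ is a \emph{tag}. An \emph{address} of $T$ assigns a label to every nonempty subset of $T$.

If $S$ belongs to $M$, one source in $S\cap L^+(M)$ stores a table of labels $\gamma_S[\alpha]$, indexed by the addresses $\alpha$ of $S\cap B(M)$. This is unambiguous by Lemma~\ref{lem:graph}. For any other nonempty $S$, one source in $S$ stores a single label. All stored labels are independent and uniform.

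Define the \emph{true label} $\gamma^*_S=(\xi_S^*,\iota_S^*)$ by induction on $|S|$: read the table of $S$ at the \emph{true address}, formed by the true labels of the subsets of $S\cap B(M)$. If there is no table, take the single label. The true labels are independent and uniform, and $\gamma_S^*$ is a function of the sources in $S$.

Let $\nu\in\Nc_M$, and let $\alpha$ be any address of $T\subseteq B(M)$. Run the same recursion with $\alpha$ in place of the true labels on subsets of $T$. This extends $\alpha$ to an address $\alpha^+$ of $O(\nu)\cup T$, using only the sources in $O(\nu)$. Repeating along the parent names gives the \emph{full extension} to $\Lambda(\nu)\cup T$.

For $T\ne\emptyset$, the \emph{block} of $(\nu,T,\alpha)$ is the family
\[
\big(\gamma_{S_0\cup T}[\alpha]\big)_{\emptyset\ne S_0\subseteq O(\nu)} .
\]
For fixed $\nu$, different pairs $(T,\alpha)$ have disjoint blocks.

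\medskip\noindent\textbf{Step 2: Messages and responses.}
The message $M_\nu$ has one entry for each $T\subseteq B(M)$ and each address $\alpha$ of $T$. Its \emph{raw} value is obtained from the template map for $\eta_{\nu,T}$. The arguments are the noise values in $\alpha^+$ and the entries of the parent message at the restrictions of $\alpha^+$. The flag is computed in the same way.

If $T=\emptyset$ or the flag is $0$, the raw value is sent. Otherwise it is \emph{repaired}, as follows. Let $\pi$ be the law of the raw value when its block is resampled and everything else is held fixed. The node can compute $\pi$. Using a fresh private coin, it replaces the raw value by its partner in a maximal coupling of $\pi$ with $\Uni$. Thus:
\begin{equation}\label{eq:repair}
\text{a repaired entry is uniform given everything except its block and its coin.}
\end{equation}
Here ``everything'' refers to the stored labels and coins. All probabilities are rational, so the coins can be finite.

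A term $t$ applies its template map to $(\xi^*_T)_{T\subseteq S(t)}$ and to the entries of its incoming message at the true addresses. These addresses are computable from $U_{S(t)}$. We have defined a finite scheme.

\medskip\noindent\textbf{Step 3: The scheme follows the template.}
Let $\alpha$ be a uniform address of $T$, independent of the sources in $\Lambda(\nu)$. We claim that, outside an event of small probability, the flag and the entry of $M_\nu$ at $(T,\alpha)$ equal their template values on the full extension of $\alpha$.

We use induction along parent names. The address $\alpha^+$ is uniform and independent of the sources in $\Lambda(\nu')$. So the claim for $\nu'$ gives the claim for the flag and for the raw value. It remains to show, for $T\ne\emptyset$, that $\E[\varphi_\nu\TV(\pi,\Uni)]$ is small.

Let $\pi^\circ$ be the law of the template value when the block is resampled. Then $\E\,\TV(\pi,\pi^\circ)$ is at most the probability that the raw and template values differ, which is small.

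Let $\Fc$ be generated by the labels of the full extension at sets that do not contain $T$ or do not meet $O(\nu)$. Resampling the block leaves these unchanged. Consider two independent resamplings. With probability $1-O(1/r)$, their tags differ at every set of the block. Every remaining set $S$ contains $T$ and meets both $O(\nu)$ and $\Lambda(\nu')$. Its address includes the label of $S\cap(O(\nu)\cup T)$, which lies in the block. The two resamplings therefore read different cells of the table of $S$.

On this event, the two template values are independent given $\Fc$. Hence each coordinate of $\pi^\circ$ has conditional variance $O(1/r)$ given $\Fc$. The conditional mean of $\pi^\circ$ is $\law(\eta_{\nu,T}\mid\Fc_{\nu,T})$. The bound on the defect now proves the claim.

The true address of $T$ is uniform and depends only on sources in $T$, which is disjoint from $\Lambda(\nu)$. Its full extension consists of true labels. Consequently, outside an event of small probability, all responses, all flags and all entries at true addresses equal those of the template evaluated at $\xi^*$. In particular, $\E q$ changes by a small amount.

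\medskip\noindent\textbf{Step 4: The messages look like noise.}
Let $X^*$ be the observational states of the template at $\xi^*$. For the names $\nu_M(X^*)$, consider the messages obtained by repairing regardless of the flags.

Condition on all true labels. The cells not read in computing them remain independent and uniform. Reveal the entries at addresses other than the true ones, taking carriers in topological order and sets $T$ in order of size. Each has a block and a coin that have not been used before. By \eqref{eq:repair}, these entries are independent and uniform.

At the true addresses, now substitute the template symbols, and call the result the \emph{planted} messages. On the event that all observational template flags are $1$, Step 3 shows that $X^*$ and the planted messages agree with the observational states and messages of the scheme, up to a small probability.

We remove the planted symbols for $T\ne\emptyset$, taking the sets in decreasing order of size. At the stage of $T$, condition on $\xi^*$ and on all true tags except $\iota_T^*$. Consider the $r$ addresses of $T$ that agree with the true one apart from this tag. At each of them, combine the entries of all carriers with $T\subseteq B(M)$ into one letter, from an alphabet of size $A$ that does not depend on $r$.

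We obtain $r$ independent uniform letters, one of which has been overwritten by a fixed letter at the uniform location $\iota_T^*$. Nothing else depends on that location, because the larger sets have already been treated. The likelihood ratio against independent uniform letters is $A/r$ times the number of occurrences of the fixed letter. Its variance is at most $A/r$. Removing the planted letter therefore costs at most $\sqrt{A/r}$ in total variation.

Let $\Uni$ now denote the uniform law of all entries with $T\ne\emptyset$. We have shown that the observational law of the scheme dominates $\mu_{\rm on}\otimes\Uni$, up to a small total mass. Its reference law $\Prb\otimes\bigotimes_M\law(M_\star)$ is exactly $\mu_{\rm ref}\otimes\Uni$, by \eqref{eq:repair} and $\varphi_\star=1$. Its misfit thus exceeds $1-\operatorname{overlap}(\mu_{\rm on},\mu_{\rm ref})$ by at most a small amount. Choose $r$ large.
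\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $F$ be the supremum of the scores of finite schemes. Propositions~\ref{prop:template} and~\ref{prop:realize}, Lemma~\ref{lem:schemes} and \eqref{eq:upper} give
\[
\LP_\infty\le F\le V_\lambda\le\LP_\infty .
\]
The numbers $\LP_n$ and the scores of finite schemes are computable rationals. Enumerate both, and stop when some $\LP_n$ and some score are within the requested accuracy of each other.
\end{proof}

\section{Diagrams with a crossed pair}\label{sec:neg}

A \textbf{game} consists of a finite question set $Q$, a rational law $\pi$ on $Q^2$, and a predicate $D(x,y,i,j)\in\{0,1\}$, where $i,j\in\{0,1\}^k$. Its \textbf{entangled value} is the supremum of
\begin{equation}\label{eq:game}
\sum_{x,y,i,j}\pi(x,y)\,D(x,y,i,j)\,\langle\psi,(E_i^x\otimes F_j^y)\psi\rangle .
\end{equation}
Here $\psi$ is a unit vector in a tensor product of separable Hilbert spaces, and the $E_i^x,F_j^y$ are positive operators with $\sum_iE^x_i=1$ and $\sum_jF_j^y=1$. By compression and Naimark dilation, projections on finite-dimensional spaces give the same supremum.

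\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}]\label{thm:mip}
From a Turing machine one can compute a game whose entangled value is $1$ if the machine halts and at most $1/2$ otherwise.
\end{theorem}

The link with causal models is as follows. If a position has the same law in several regimes, then composition with its mechanism defines one isometry of $L^2$ spaces per regime. Two carriers with independent sources give two such families, acting on different tensor factors.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $M,N$ be crossed. Fix a route from $M$ to $v$ witnessing $M\rightsquigarrow N$, and a route from $N$ to $v'$ witnessing $N\rightsquigarrow M$. Take the game of Theorem~\ref{thm:mip}.

\medskip\noindent\textbf{Step 1: The instance.}
Put $\Ac=Q\times\{0,1\}^k$. Give every node of $\Vc$ the states $\{0,1,-1\}$. Under $\Prb$, the indicators $I_M$ and $I_N$ are independent and uniform on $\Ac$, and all other states are $0$. The indicators also have states of probability zero, which we call \emph{copy $w$} (for each carrier parent $w$), \emph{reveal}, \emph{report $b$} and \emph{report$'$ $a$} (for $a,b\in\Ac$).

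In the following expressions, all unmentioned parents are set to the constant $0$. Let $M_a$ be the value of $M$ under $I_M=a$, and define $N_b$ likewise. Pass $M_a$ along the first route by nesting expressions. Each intermediate indicator is set to copy the preceding node, and $I_v$ is set to report $b$. If $v$ is neither $N$ nor a sibling of $N$, then its parent $N$ is given the expression with $I_N$ set to reveal.

Let $Y_{ab}$ be the resulting state of $v$, with $0$ read as $1$. Define $Y'_{ab}$ symmetrically, from $N_b$, the second route and report$'$ $a$.

Let $\rho((x,s),(y,t))=4^{-k}\pi(x,y)$, with marginals $\rho_1,\rho_2$. Write $\|\cdot\|$ and $\|\cdot\|_\otimes$ for the norms of $L^2(\rho)$ and $L^2(\rho_1\otimes\rho_2)$. For a function $w$ on $\Ac^2$, put
\[
\hat w_{xy}(i,j)=4^{-k}\sum_{s,t}(-1)^{i\cdot s+j\cdot t}\,w((x,s),(y,t)).
\]
Let $\Pi$ be the orthogonal projection in $L^2(\rho)$ that retains the coefficients with $D=1$. Thus $\|\Pi w\|^2=\sum\pi D\,\hat w^2$. The query is
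\[
q=\|\Pi Y\|^2-11\,\|Y-Y'\|_\otimes^2\in[-44,1],
\]
and $\lambda=360|\Ac|$. The data are fitted exactly by a model in which every node ignores its observed parents.

\medskip\noindent\textbf{Step 2: The halting case.}
Choose finite-dimensional projections and a vector $\psi$ for which \eqref{eq:game} is at least $0.99$. Define unitaries
\[
W_{(x,s)}=\sum_i(-1)^{i\cdot s}E_i^x,\qquad W'_{(y,t)}=\sum_j(-1)^{j\cdot t}F_j^y .
\]
Let $G,G'$ be Haar unitaries on the two factors. Let $\Gamma$ be a standard Gaussian vector in their tensor product, regarded as a real space. Take all three independent.

Store $(G,\Gamma)$ in a source of $M$, shared with $v'$ if they are siblings. Store $G'$ in a source of $N$ in the same way. Identify the relevant atomless probability spaces with $[0,1]$. In regime $a$, let the position of $M$ be $(GW_a,\Gamma)$. In regime $b$, let the position of $N$ be $G'W_b'$. Their states in these regimes are $0$. In regime $0$, a node outputs state $0$ and, if continuous, a fresh uniform position. The data are fitted exactly.

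Under copy, a carrier copies the indicated position. Under reveal, $M$ outputs $(G,\Gamma)$ and $N$ outputs $G'$. In the expression for $Y_{ab}$, the node $v$ then knows $GW_a$, $\Gamma$, $G'$ and $b$. The situation at $v'$ is symmetric. Let both report the sign of
\[
\zeta_{ab}=\operatorname{Re}\big\langle\Gamma,(GW_a\otimes G'W'_b)\psi\big\rangle .
\]
The array $\zeta$ is Gaussian with unit variances, and $\E\,\hat\zeta_{xy}(i,j)^2=\|(E_i^x\otimes F_j^y)\psi\|^2$. Moreover, $\operatorname{sign}\zeta_{ab}-\sqrt{2/\pi}\,\zeta_{ab}$ is uncorrelated with every entry of $\zeta$. Since $Y=Y'$,
\[
\E q=\E\|\Pi Y\|^2\ge\tfrac2\pi\,\E\|\Pi\zeta\|^2\ge\tfrac2\pi\cdot0.99>0.63 .
\]

\medskip\noindent\textbf{Step 3: What the data force.}
Take any model, with misfit $d$. Write $U=U_{L(M)}$ and $U'=U_{L(N)}$, and let $K$ collect all other sources and all draws. These three variables are independent. By Condition~\ref{cond}(1) and the definition of a route,
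\begin{equation}\label{eq:form}
Y_{ab}=h_b(M_a,U',K),\qquad Y'_{ab}=h'_a(U,N_b,K)
\end{equation}
for some $\pm1$-valued maps. Here $M_a$ is a function of $(U,K)$, and $N_b$ is a function of $(U',K)$.

Let $\mu=\delta_0\otimes\Uni$. Recompute the observational values of the carriers, passing the state $0$ from every parent other than $I_M$ and $I_N$. This changes something with probability at most $d$. The joint law of these values and $(I_M,I_N)$ is therefore within $2d$ of the product law prescribed by $\tilde\Prb$.

In the recomputed system, $I_M$ and the positions of the parents of $M$ are independent of $U$. Replacing them by exactly uniform independent variables costs another $2d$. Hence
\[
\sum_a\E\,\TV\big(\law(M_a\mid K),\mu\big)\le4|\Ac|\,d,
\]
and the same holds for $N$.

Enlarge $U$ and $U'$ by independent noise. By maximal coupling, we can modify the $M_a$ and $N_b$ so that each has law $\mu$ given $K$, changing some of them with probability at most $8|\Ac|d$. Redefine $Y$ and $Y'$ by \eqref{eq:form}. This changes $\E q$ by at most $45\cdot8|\Ac|d=\lambda d$. It remains to show that, if the machine does not halt, the modified arrays satisfy $\E q\le0.55$.

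\medskip\noindent\textbf{Step 4: The non-halting case.}
Condition on $K$. The maps $T_ag=g(M_a)$ and $T'_bg=g(N_b)$ are isometries from $L^2(\mu)$ into $L^2(U)$ and $L^2(U')$. In this notation, $Y_{ab}=(T_a\otimes1)h_b$ and $Y'_{ab}=(1\otimes T'_b)h'_a$. Put
\[
f=\sum_a\rho_1(a)\,(T_a^*\otimes1)h'_a\in L^2(\mu)\otimes L^2(\mu),\qquad
H_{ab}=(T_a\otimes T'_b)f .
\]
The vector $f$ has norm at most one, and
\[
\E\,Y_{ab}H_{ab}=\langle h_b,(1\otimes T'_b)f\rangle=\sum_{a'}\rho_1(a')\,\E\,Y_{a'b}Y'_{a'b}.
\]
Averaging over $\rho$ gives $\E\|Y-H\|^2\le\E\|Y-Y'\|^2_\otimes$.

Define $C_i^x=2^{-k}\sum_s(-1)^{i\cdot s}T_{(x,s)}$, and define $\tilde C_j^y$ from $T'$ in the same way. Orthogonality of characters gives
\[
\sum_i(C_i^x)^*C_i^x=2^{-k}\sum_sT_{(x,s)}^*T_{(x,s)}=1,
\]
and likewise for $\tilde C$. Also $\hat H_{xy}(i,j)=(C_i^x\otimes\tilde C_j^y)f$. Thus $\E\|\Pi H\|^2$ has the form \eqref{eq:game}, with $E_i^x=(C_i^x)^*C_i^x$, $F_j^y=(\tilde C_j^y)^*\tilde C_j^y$ and $f$ in place of $\psi$. It is at most $1/2$. Finally,
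\[
\E\|\Pi Y\|^2\le1.1\,\E\|\Pi H\|^2+11\,\E\|Y-H\|^2\le0.55+11\,\E\|Y-Y'\|_\otimes^2 .
\]
Hence $V_\lambda\le0.55$. Since $\bar\theta\le V_\lambda$, approximating either bound within $0.03$ would decide the halting problem.
\end{proof}

\section{Discussion}

Within Condition~\ref{cond}, and with regime indicators at all nodes, Theorem~\ref{thm:main} answers Motivation~\ref{mot} for the penalized bound. Any number of continuous variables, and any confounding among the finite ones, can be handled as long as no pair is crossed. The two proofs explain why. Without a crossed pair, every piece of joint noise can be stored upstream and addressed downstream. With a crossed pair, two messages require opposite arrangements, and the resulting tensor product structure can encode any game.

The positive result computes $V_\lambda$. Letting $\lambda$ and $n$ grow gives valid bounds that converge to $\lim_{\delta\downarrow0}\bar\theta_\delta$. We do not claim that this limit equals $\bar\theta$, and we give no useful rate of convergence in $n$.

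The negative result uses nested counterfactuals and regimes that are absent from the data. It rules out a general algorithm for the diagram, but particular queries may remain easy. In Example~\ref{ex:list}(3), for instance, the ordinary effect is identified by the front-door formula under suitable positivity conditions.

We have not classified diagrams in which two carriers are confounded. The repair in Proposition~\ref{prop:realize} relies on each carrier having noise that no other carrier sees. It would be interesting to know whether a criterion based on pairs survives without this property.

\end{document}
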